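\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{On a Direct Derivation of the Scaled Largest Eigenvalue Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the formulas of Wei, Tirkkonen, Dharmawansa and McKay for the density and the distribution function of the scaled largest eigenvalue. The setting is theirs: a $K\times K$ central complex Wishart matrix with identity covariance and $N$ degrees of freedom, for any $2\leq K\leq N$. The only result quoted in the proof is the joint eigenvalue density. Inclusion--exclusion and a count of degrees turn it into the joint density of the largest eigenvalue and the trace. Gamma integrals then give both the desired density and the finite expansion for the largest eigenvalue, which the original proof takes as an input. No transform, uniqueness theorem or independence property is needed.
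\end{abstract}

\section{Introduction}\label{sec:intro}

Tests based on the largest eigenvalue of a Wishart matrix require a normalization when the noise level is unknown. Dividing by the average eigenvalue gives the Scaled Largest Eigenvalue (SLE). This statistic is used to detect interaction in two-way tables~\cite{Johnson}, signals in sensor arrays~\cite{Besson} and primary users in cognitive radio~\cite{Bianchi}, and its null distribution determines the test threshold. For central complex Wishart matrices with identity covariance, Wei, Tirkkonen, Dharmawansa and McKay~\cite{Wei} expressed the Probability Density Function (PDF) and the Cumulative Distribution Function (CDF) of the SLE as finite sums of piecewise polynomials. Their proof applies the Mellin transform to a known expansion of the PDF of the largest eigenvalue. We show that one elementary calculation proves this expansion and their formulas together.

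Section~\ref{sec:def} states the result and reviews the existing proofs. Section~\ref{sec:main} contains the new proof, followed by an evaluation of the coefficients. Two cases are checked against published values in Section~\ref{sec:num}, and Section~\ref{sec:conc} concludes.

\section{Definitions, Prior Results and Contributions}\label{sec:def}

Let $2\leq K\leq N$, and let $\mathbf{X}$ be a $K\times N$ matrix of independent standard complex Gaussian variables. Write $\lambda_1>\dots>\lambda_K>0$ for the eigenvalues of $\mathbf{X}\mathbf{X}^{\dag}$ and $S$ for their sum. The SLE is
\begin{equation}
X:=K\lambda_1/S\in[1,K].
\end{equation}
(For $K=1$ it is the constant $1$ and has no PDF.) The ordered eigenvalues have the joint PDF $D\,P(\lambda)\,\e^{-\lambda_1-\dots-\lambda_K}$~\cite{James}, where $D^{-1}=\prod_{k=1}^{K}(N-k)!\,(K-k)!$ and
\begin{equation}\label{eq:P}
P(\lambda)=\prod_{k=1}^{K}\lambda_k^{N-K}\prod_{1\leq k<l\leq K}(\lambda_k-\lambda_l)^2 .
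\end{equation}
The polynomial $P$ is symmetric and is a product of $KN-K$ linear forms. Throughout we abbreviate
\begin{gather*}
J_i=(N+K)i-2i^2,\qquad m=KN-j-2,\\
\sum_{i,j}=\sum_{i=1}^{K}\ \sum_{j=N-K}^{J_i},
\end{gather*}
and $\theta$ denotes the indicator function of $[0,\infty)$.

The main result of~\cite{Wei} is as follows. There are constants $c_{i,j}$ such that, for $t>0$,
\begin{equation}\label{eq:lam}
f_{\lambda_1}(t)=\sum_{i,j}c_{i,j}\,t^{j}\e^{-it}.
\end{equation}
They are unique, because the functions $t^j\e^{-it}$ are linearly independent. With the same constants, the PDF of $X$ for $x>0$ is
\begin{multline}\label{eq:pdf}
f_X(x)=\frac{(KN-1)!}{K^{KN-1}}\sum_{i,j}\frac{i^{m}c_{i,j}}{m!}\\
\times x^{j}\left(\frac{K}{i}-x\right)^{m}\theta\left(1-\frac{ix}{K}\right),
\end{multline}
and its CDF for $y\geq1$ is\footnote{In~\cite{Wei} the minimum in~(\ref{eq:cdf}) is written with two step functions, of which only one should be counted at $y=K/i$. The sum in~(\ref{eq:C}) is printed there with a further term $q=m+1$, which vanishes under the convention $1/(-1)!=0$.}
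\begin{multline}\label{eq:cdf}
F_X(y)=\frac{(KN-1)!}{K^{KN-1}}\sum_{i,j}i^{m}c_{i,j}\\
\times\Big(C_{i,j}\big(\min\{y,K/i\}\big)-C_{i,j}(1)\Big),
\end{multline}
where
\begin{equation}\label{eq:C}
C_{i,j}(y)=\left(\frac{K}{i}\right)^{m}\sum_{q=0}^{m}\frac{(-i/K)^{q}\,y^{j+q+1}}{(j+q+1)\,(m-q)!\,q!}.
\end{equation}

The usual derivations have two separate stages. The first is the expansion~(\ref{eq:lam}). It was pointed out in~\cite{Dighe}, and a proof that includes the degree bound, by repeated integration by parts, is given in~\cite[App.~A]{FK19}; see also~\cite[Remark~1]{FK24}. The second stage passes from $\lambda_1$ to $X$ by solving an integral equation. In~\cite{Wei} the equation comes from the independence of $X$ and $S$~\cite{Besson} and the gamma law of $S$, and it is solved by Mellin inversion and a Meijer G-function identity. Laplace inversion serves the same purpose, in a method that goes back to Davis~\cite{Davis} and is used in~\cite{Schuurmann,FK19,FK24}. One can replace the inversion by a comparison of moments, but this still requires~(\ref{eq:lam}), the independence and a uniqueness theorem. The exact distribution is also treated in~\cite{Kortun}, and approximations are given in~\cite{Bianchi,Nadler}.

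Our first step, inclusion--exclusion followed by a shift, is an old device. It gives the classical proof of Fisher's formula for the ratio of the maximum to the sum of independent exponential variables~\cite{Fisher,Stevens}, and the shift alone is standard for the smallest eigenvalue~\cite{MBL}. The closest earlier work is that of Forrester and Kumar~\cite[Sec.~3.2]{FK22}, who split, shift and rescale the integration variables to find the PDF of the trace in the Jacobi ensemble. Vivo~\cite{Vivo} relates that PDF to the CDF of the largest eigenvalue in the fixed-trace Wishart ensemble. Together these results show that $F_X$ is piecewise polynomial. To reach~(\ref{eq:pdf}) in this way, one passes through both auxiliary ensembles, differentiates, and identifies the coefficients with those of~(\ref{eq:lam}) by a Laplace transform relation such as~\cite[Eq.~(2.30)]{FK22}.

Our contribution is to apply the device in the Wishart density itself, at the level $\lambda_1$, while keeping track of the pair $(\lambda_1,S)$. Both~(\ref{eq:lam}) and~(\ref{eq:pdf}) then follow by integrating one explicit function of two variables. This removes the separate proof of~(\ref{eq:lam}), the integral equation and the auxiliary ensembles. The limit $J_i$ appears simply as a number of linear factors of~(\ref{eq:P}).

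\section{The SLE Distribution}\label{sec:main}

\subsection{Exact Distribution}\label{sec:proof}

We prove~(\ref{eq:lam})--(\ref{eq:cdf}) for all $2\leq K\leq N$, starting with the joint PDF of $\lambda_1$ and $S$. For $u=(u_2,\dots,u_K)$ write $|u|=u_2+\dots+u_K$, and let $\varphi$ be a bounded Borel function. Since $P$ is symmetric, we may drop the ordering of $\lambda_2,\dots,\lambda_K$ to obtain
\begin{multline*}
E[\varphi(\lambda_1,S)]=\frac{D}{(K-1)!}\int_0^\infty\!\!\int_{[0,t]^{K-1}}\varphi(t,t+|u|)\\
\times P(t,u)\,\e^{-t-|u|}\dd u\dd t .
\end{multline*}
Write $\int_0^t=\int_0^\infty-\int_t^\infty$ in each $u_k$ and multiply out. All the resulting integrals converge absolutely because of the exponential factor. By symmetry, the $\binom{K-1}{i-1}$ terms in which $\int_t^\infty$ occurs $i-1$ times are equal, so we may let it act on $u_2,\dots,u_i$. Putting $u_k=t+v_k$ for $k\leq i$ and $u_k=v_k$ for $k>i$ gives
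\begin{multline}\label{eq:split}
E[\varphi(\lambda_1,S)]=\sum_{i=1}^{K}\int_0^\infty\!\!\int_{[0,\infty)^{K-1}}\varphi(t,it+|v|)\\
\times P_i(t,v)\,\e^{-it-|v|}\dd v\dd t,
\end{multline}
where
\begin{multline}\label{eq:Pi}
P_i(t,v)=\frac{(-1)^{i-1}D}{(i-1)!\,(K-i)!}\\
\times P(t,t+v_2,\dots,t+v_i,v_{i+1},\dots,v_K).
\end{multline}

Next we count the linear factors of~(\ref{eq:P}) that contain $t$ after this substitution. Since $t$ cancels from $\lambda_k-\lambda_l$ when $k,l\leq i$, they are the factors $\lambda_k$ with $k\leq i$ and $\lambda_k-\lambda_l$ with $k\leq i<l$. Their number, with multiplicity, is
\begin{equation*}
i(N-K)+2i(K-i)=J_i .
\end{equation*}
In particular $J_i\leq KN-K$, so that $m\geq0$ whenever $j\leq J_i$. The polynomial $P_i$ is also divisible by $t^{N-K}$ and homogeneous of degree $KN-K$. Hence
\begin{equation}\label{eq:H}
P_i(t,v)=\sum_{j=N-K}^{J_i}t^{j}H_{i,j}(v),
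\end{equation}
where $H_{i,j}$ is a homogeneous polynomial of degree $KN-K-j$.

Now put $v=rw$, where $r=|v|$ and $w$ lies in the simplex $\Delta=\{w\in[0,\infty)^{K-1}:|w|=1\}$. Then $\mathrm{d}v=r^{K-2}\dd r\dd w$, with $\mathrm{d}w=\mathrm{d}w_2\cdots\mathrm{d}w_{K-1}$ (a unit point mass if $K=2$). By homogeneity,
\begin{equation}\label{eq:polar}
H_{i,j}(v)\dd v=r^{m}H_{i,j}(w)\dd r\dd w .
\end{equation}
Nothing else in~(\ref{eq:split}) depends on $w$. We therefore define
\begin{equation}\label{eq:c}
c_{i,j}:=m!\int_{\Delta}H_{i,j}(w)\dd w .
\end{equation}
With $s=it+r$, equation~(\ref{eq:split}) becomes $E[\varphi(\lambda_1,S)]=\int_0^\infty\!\int_0^\infty\varphi(t,s)g(t,s)\dd s\dd t$, where
\begin{equation}\label{eq:joint}
\boxed{\,g(t,s)=\e^{-s}\sum_{i,j}c_{i,j}\,t^{j}\,\frac{(s-it)^{m}}{m!}\,\theta(s-it).}
\end{equation}
As $\varphi$ is arbitrary, $g$ is the joint PDF of $(\lambda_1,S)$.

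Both PDFs can be read from~(\ref{eq:joint}). Integrating over $s$ and using
\begin{equation*}
\int_{it}^{\infty}\frac{(s-it)^m}{m!}\,\e^{-s}\dd s=\e^{-it}
\end{equation*}
proves~(\ref{eq:lam}), with the constants~(\ref{eq:c}). If we first substitute $t=xs/K$ and note that $j+m+1=KN-1$, we find that $(X,S)$ has the joint PDF
\begin{multline}\label{eq:XS}
\frac{s}{K}\,g\!\left(\frac{xs}{K},s\right)=\frac{s^{KN-1}\e^{-s}}{K^{KN-1}}\sum_{i,j}\frac{i^{m}c_{i,j}}{m!}\\
\times x^{j}\left(\frac{K}{i}-x\right)^{m}\theta\left(1-\frac{ix}{K}\right).
\end{multline}
Integration over $s$ replaces $s^{KN-1}\e^{-s}$ by $(KN-1)!$, which proves~(\ref{eq:pdf}).

For the CDF, the binomial theorem shows that the polynomial~(\ref{eq:C}) has derivative $y^j(K/i-y)^m/m!$. Since $X\geq1$, we have $F_X(y)=\int_1^y f_X(x)\dd x$. Since $K/i\geq1$, the term $(i,j)$ of~(\ref{eq:pdf}) is integrated from $1$ to $\min\{y,K/i\}$. This gives~(\ref{eq:cdf}) and completes the proof.\hfill$\blacksquare$

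The product form of~(\ref{eq:XS}) also shows that $X$ and $S$ are independent and that $S$ is gamma distributed. Thus these two inputs of~\cite{Wei}, like~(\ref{eq:lam}), come out of the calculation.

\subsection{Closed-form Coefficients}

The proof did not require the values of the $c_{i,j}$, but it supplies them. By~(\ref{eq:polar}) and~(\ref{eq:c}), $c_{i,j}$ is the integral of $H_{i,j}(v)\e^{-|v|}$ over $[0,\infty)^{K-1}$. Therefore
\begin{equation}\label{eq:rule}
p_i(t):=\sum_{j=N-K}^{J_i}c_{i,j}t^j=\int_{[0,\infty)^{K-1}}\!\!P_i(t,v)\,\e^{-|v|}\dd v .
\end{equation}
In other words, one expands~(\ref{eq:Pi}) and replaces every power $v_k^{a}$ by $a!$.

To write the outcome explicitly, we use the Vandermonde expansion
\begin{equation*}
\prod_{2\leq k<l\leq K}\!(u_k-u_l)^2=\sum_{\sigma,\tau}\operatorname{sgn}(\sigma\tau)\prod_{k=2}^{K}u_k^{\sigma(k)+\tau(k)-4},
\end{equation*}
where $\sigma$ and $\tau$ run over the permutations of $\{2,\dots,K\}$. Each term of~(\ref{eq:rule}) then factors into single integrals against $\e^{-v}\dd v$. The integrand is $v^a(v-t)^2$ for $k>i$ and $(t+v)^av^2$ for $k\leq i$, and the respective integrals are
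\begin{align*}
A_a&=(a+2)!-2(a+1)!\,t+a!\,t^2,\\
B_a&=\sum_{q=0}^{a}\binom{a}{q}(a-q+2)!\,t^q .
\end{align*}
With $a_k=N-K+\sigma(k)+\tau(k)-4$ we obtain, for all $2\leq K\leq N$,
\begin{multline}\label{eq:coef}
p_i(t)=\frac{(-1)^{i-1}D\,t^{N-K}}{(i-1)!\,(K-i)!}\\
\times\sum_{\sigma,\tau}\operatorname{sgn}(\sigma\tau)\prod_{k=2}^{i}B_{a_k}\prod_{k=i+1}^{K}A_{a_k}.
\end{multline}
This is the general form of the calculation made for $K\leq4$ in~\cite{Wei}, whose function $L_a$ equals $A_a-\e^{-t}B_a$. The number of terms grows quickly with $K$, and for large matrices the recursion of~\cite{FK19} is better suited to computation.

For $K=2$, equation~(\ref{eq:coef}) reads $p_1=Dt^{N-2}A_{N-2}$ and $p_2=-Dt^{N-2}B_{N-2}$, so that
\begin{align*}
c_{1,j}&=(-1)^{j-N}\binom{2}{j-N+2}\frac{(2N-j-2)!}{(N-1)!\,(N-2)!},\\
c_{2,j}&=-\binom{N-2}{j-N+2}\frac{(2N-j-2)!}{(N-1)!\,(N-2)!}.
\end{align*}
For $K=3$, with $a=N-3$, it reads
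\begin{align*}
p_1&=Dt^{a}\big(A_{a}A_{a+2}-A_{a+1}^2\big),\\
p_2&=Dt^{a}\big(2A_{a+1}B_{a+1}-A_{a}B_{a+2}-A_{a+2}B_{a}\big),\\
p_3&=Dt^{a}\big(B_{a}B_{a+2}-B_{a+1}^2\big).
\end{align*}
Extracting the coefficient of $t^j$ gives the sums listed in~\cite{Wei}.

\section{Numerical Results}\label{sec:num}

Two cases can be checked in exact arithmetic. For $K=N=2$ we have $p_1=2-2t+t^2$ and $p_2=-2$. The terms of~(\ref{eq:pdf}) with $i=1$ add up to $3(x-1)^2$ on $(0,2)$, and the term with $i=2$ cancels them on $(0,1)$. Thus $f_X(x)=3(x-1)^2$ on $[1,2]$, which has total mass one and gives $E[X/K]=7/8$.

For $K=N=3$ we have
\begin{align*}
p_1&=3-6t+6t^2-2t^3+\tfrac14t^4,\\
p_2&=-6+6t-3t^2-t^3-\tfrac12t^4,\qquad p_3=3 .
\end{align*}
Integrating~(\ref{eq:pdf}) term by term with the beta integral, and grouping the terms by $i$, gives
\begin{align*}
\int_0^\infty f_X(x)\dd x&=\sum_{i,j}\frac{c_{i,j}\,j!}{i^{j+1}}=3-3+1=1,\\
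E[X/K]&=\frac19\sum_{i,j}\frac{c_{i,j}\,(j+1)!}{i^{j+2}}\\
&=\frac19\left(9-\frac{45}{16}+\frac13\right)=\frac{313}{432}.
\end{align*}
Both means agree with the values found by Laplace inversion in~\cite[App.~C]{Vivo}.

\section{Conclusions}\label{sec:conc}

For central complex Wishart matrices with identity covariance and $2\leq K\leq N$, the SLE distribution of~\cite{Wei} follows from the joint eigenvalue density by inclusion--exclusion, a count of linear factors and the gamma integral. The PDFs of $\lambda_1$ and $X$ share their coefficients because both are integrals of the joint PDF~(\ref{eq:joint}), so neither has to be recovered from the other.

\end{document}
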